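# Momentum as an Average: A Short Convergence Proof for Muown

Claude

*Autonomous unpublished manuscript*

## Abstract

Muown trains the row magnitudes and the row directions of a weight matrix in two different geometries. Lion et al. (2026) establish its stochastic non-convex rate by the standard technique for normalized methods, which derives and unrolls a recursion for the momentum error. We prove their theorem without that recursion. The update ignores the scale of the momentum buffer, so the buffer can be replaced by a convex combination of past stochastic gradients. One chain of inequalities then reduces the theorem to the mean and the $\ell_2$-norm of the weights, and one comparison with the geometric distribution bounds both. The assumptions and parameters are unchanged, and the constants $(6,8,4)$ become $(3,5,4)$. The proof also covers the initialization printed in the Muown algorithm, for which the recursive argument leaves an extra term.

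## 1 Introduction

Several optimizers for neural networks take steps of fixed length along the direction best aligned with a momentum buffer. Signum (Bernstein et al., 2018) measures length in the $\ell_\infty$-norm, and Muon (Jordan et al., 2024) in the spectral norm. The analyzed version of Muown (Lion et al., 2026) applies the first to the row magnitudes of a matrix and the second to its direction. The main theorem of that paper bounds the average expected dual norm of the gradient over $T$ steps by $\mathcal O(T^{-1/4})$.

The usual route to such a bound is due to Cutkosky and Mehta (2020). It follows the difference between momentum and gradient from step to step, solves the resulting vector recursion, and estimates an initial error, a noise term and a drift term. We instead look at one step in isolation. After division by its total weight, the buffer is an average of stochastic gradients, and an average errs only because its terms are old or noisy. No error has to be propagated, and no initial error appears.

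### 1.1 Contribution

- We give a short, self-contained proof of the stochastic convergence theorem of Lion et al. at full strength (Theorem 1). Their deterministic theorem is its noise-free case.
- All that the proof needs to know about momentum is one fact about probability vectors (Proposition 1). This fact covers zero initialization, the initialization in their algorithm, and the different one that their proof uses.
- For the algorithm as printed, changing one estimate improves the lower-order term from $T^{-1/3}$ to $T^{-1/2}$ under a simpler choice of momentum (Corollary 1).

Section 2 credits earlier work. Section 3 presents the averaging view and recalls the algorithm, and Section 4 states the guarantees. The complete proof of Theorem 1 consists of Appendices A.1 and A.2.

## 2 Related Work

**Tracking the Momentum Error.** Cutkosky and Mehta (2020) analyze normalized SGD by combining a one-step inequality with an unrolled error recursion. Kovalev (2025) and Pethick et al. (2025) treat general norms, and Shen et al. (2025) treat Muon. Lion et al. (2026) split the descent inequality into two blocks and run the recursion on each. Later analyses retain the recursion, for instance under heavy-tailed noise (Hübler et al., 2026a) and for an angular variant of Muown (Hübler et al., 2026b). It is the shortest earlier route to this rate that we know.

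**Momentum as an Average.** Dividing the buffer by its total weight is the bias correction of Adam (Kingma and Ba, 2015). The closest precursor of our argument is the Signum analysis of Bernstein et al. (2018, Theorem 3), which views momentum as a weighted average and bounds its bias and variance. That theorem requires growing batches and a warm-up phase with a different update. Cao et al. (2024, Lemma E.2) bound the lag of bias-corrected momentum with exact gradients.

**Product Norms.** Normalized steps on several blocks form one normalized step in the maximum of the block norms. This observation is standard (Large et al., 2024; Pethick et al., 2025), and Gronich and Vardi (2026) use it for Muon combined with Signum.

We borrow the averaging view, the product norm, the one-step comparison and the Euclidean treatment of noise from these works. What we add is the comparison in Proposition 1. It is valid from the first iteration, so the averaging view gives the full rate without warm-up or large batches.

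## 3 Method

**Notation.** We write $\|\cdot\|_{S_\infty}$, $\|\cdot\|_{S_1}$ and $\|\cdot\|_{\mathrm F}$ for the spectral, nuclear and Frobenius norms. The vector of Euclidean row norms of $\mathbf R$ is $\|\mathbf R\|_{\rm row}$. At the iterate $x_t$, the true gradient is $\nabla_t$, the stochastic gradient is $G_t$, and the noise is $\epsilon_t=G_t-\nabla_t$. The momentum parameter is $\beta\in[0,1)$, with $\alpha=1-\beta$ and $0^0=1$. The momentum buffer is

$$
B_0=c\,G_1,\qquad B_t=\beta B_{t-1}+G_t,\qquad\text{where } 0\le c\le 1/\alpha. \tag{1}
$$

Algorithm 2 of Lion et al. has $c=1$.

### 3.1 Motivation

**The Cost of a Fixed Scale.** The recursive argument compares $\nabla_t$ with $\alpha B_t$. The error $e_t=\alpha B_t-\nabla_t$ unrolls to

$$
e_t=\beta^{t-1}e_1+\alpha\sum_{s=2}^t\beta^{t-s}\epsilon_s+\sum_{s=2}^t\beta^{t-s+1}(\nabla_{s-1}-\nabla_s).
$$

Lion et al. bound $e_1$ by the noise level, which is correct for $c=1/\alpha$. For $c=1$, however,

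$$
e_1=(1-\beta^2)\epsilon_1-\beta^2\nabla_1,
$$

so the initial gradient needs a separate argument. The usual bound $\|\nabla_1\|_*\le\sqrt{2L\Delta_1}$, in terms of the smoothness constant and the initial gap, requires smoothness away from the trajectory. The theorem does not assume this.

**Dividing by the Total Weight.** The extra term arises because the coefficients of $\alpha B_t$ sum to less than one. The update is the same for every positive multiple of $B_t$, so we use the multiple whose coefficients sum to exactly one.

**Proposition 1 (Momentum Is an Average of Recent Gradients).** *For each $t\ge1$ there are a number $S>0$ and a probability vector $p=(p_0,\dots,p_{t-1})$, depending only on $\beta$, $c$ and $t$, such that*

$$
\frac{B_t}{S}=\sum_{k<t}p_k\,G_{t-k},\qquad \sum_{k<t}k\,p_k\le\frac{\beta}{\alpha},\qquad \|p\|_2\le\sqrt\alpha+\beta^t .
$$

The proof is in Appendix A.1. The idea is that $p$ arises from the geometric distribution $(\alpha\beta^k)_{k\ge0}$ by moving its tail, of mass $\beta^t$, to smaller ages $k$. Such a move cannot raise the mean, and it raises the $\ell_2$-norm by at most the mass moved.

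### 3.2 Muown

Muown works with $x=(\mathbf g,\mathbf R)$, where $\mathbf g\in\mathbb R^m$ and $\mathbf R\in\mathbb R^{m\times n}$ has nonzero rows. For a loss $\mathcal L$, the objective is

$$
\widetilde{\mathcal L}(x)=\mathcal L\big(\operatorname{Diag}(\mathbf g/\|\mathbf R\|_{\rm row})\,\mathbf R\big).
$$

Thus $\nabla_t=\nabla\widetilde{\mathcal L}(x_t)$ and $G_t=\nabla\widetilde{\mathcal L}(x_t,\xi_t)$ for a sample $\xi_t$. As in the theorem of Lion et al., both blocks use the same stepsize $\eta$.

> **Algorithm 1 (Muown, sign version; Lion et al., 2026).** Start from $x_1=(\|\mathbf W_1\|_{\rm row},\mathbf W_1)$. For $t=1,2,\dots$:
>
> 1. Compute $G_t$ and update $B_t=(\mathbf m_t,\mathbf M_t)$ by (1).
> 2. Choose any $\mathbf O_t\in\arg\min_{\|\mathbf O\|_{S_\infty}\le1}\langle\mathbf M_t,\mathbf O\rangle$.
> 3. Set $\mathbf g_{t+1}=\mathbf g_t-\eta\operatorname{sgn}(\mathbf m_t)$ and $\mathbf R_{t+1}=\mathbf R_t+\eta\,\mathbf O_t$.

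## 4 Convergence Analysis

**Setup and Geometry.** Under the canonical inner product, the norms

$$
\|(\mathbf g,\mathbf R)\|=\max\{\|\mathbf g\|_\infty,\|\mathbf R\|_{S_\infty}\},\qquad \|(\mathbf g,\mathbf R)\|_*=\|\mathbf g\|_1+\|\mathbf R\|_{S_1}
$$

are dual to each other. The unit ball of $\|\cdot\|$ is the product of the two block balls. With $u_t=(\operatorname{sgn}(\mathbf m_t),-\mathbf O_t)$, Algorithm 1 therefore reads

$$
x_{t+1}=x_t-\eta u_t,\qquad u_t\in\arg\max_{\|u\|\le1}\langle B_t,u\rangle . \tag{2}
$$

**Stochastic Convergence.** We spell out the hypotheses of Lion et al. Fix a horizon $T\ge1$ and constants $L,\Delta_1>0$.

**Assumption 1 (Lower Bound and Smoothness along the Trajectory).** *We have $\widetilde{\mathcal L}(x_1)-\inf\widetilde{\mathcal L}\le\Delta_1$. The iterates stay in the domain, and for $t\le T$,*

$$
\widetilde{\mathcal L}(x_{t+1})\le\widetilde{\mathcal L}(x_t)+\langle\nabla_t,x_{t+1}-x_t\rangle+\tfrac L2\|x_{t+1}-x_t\|^2,\qquad
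\|\nabla_{t+1}-\nabla_t\|_*\le L\|x_{t+1}-x_t\|.
$$

These are the two smoothness inequalities used in the original proof. Both hold if the gradient is $L$-Lipschitz on each segment $[x_t,x_{t+1}]$.

**Assumption 2 (Bounded Variance).** *The noise $\epsilon_t=(\epsilon_t^{\mathbf g},\epsilon_t^{\mathbf R})$ has mean zero given the history before $\xi_t$ is drawn. Moreover, $\mathbb E\|\epsilon^{\mathbf g}_t\|_1^2\le\sigma_{\mathbf g}^2$ and $\mathbb E\|\epsilon_t^{\mathbf R}\|_{S_1}^2\le\sigma_{\mathbf R}^2$.*

Define

$$
\zeta_{\mathbf g}=\max_{\mathbf g\neq0}\frac{\|\mathbf g\|_1}{\|\mathbf g\|_2},\qquad
\zeta_{\mathbf R}=\max_{\mathbf R\ne0}\frac{\|\mathbf R\|_{S_1}}{\|\mathbf R\|_{\mathrm F}},\qquad
\hat\sigma=\zeta_{\mathbf g}\sigma_{\mathbf g}+\zeta_{\mathbf R}\sigma_{\mathbf R}.
$$

**Theorem 1 (Stochastic Convergence of Muown).** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with*

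$$
\eta=\sqrt{\frac{\Delta_1(1-\beta)}{LT}},\qquad
\beta=1-\min\Big\{1,\max\Big\{T^{-2/3},\sqrt{\tfrac{\Delta_1L}{\hat\sigma^2T}}\Big\}\Big\},
$$

*where $\beta=0$ if $\hat\sigma=0$. Then for every $c\in[0,1/\alpha]$, and in particular for $c=1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\widetilde{\mathcal L}(\mathbf g_t,\mathbf R_t)\|_*
\le 3\sqrt{\frac{\Delta_1L}{T}}+5\Big(\frac{\Delta_1L\hat\sigma^2}{T}\Big)^{1/4}+\frac{4\hat\sigma}{T^{1/3}} .
$$

This implies Theorem 1 of Lion et al., whose constants are $6$, $8$ and $4$. Setting $\hat\sigma=0$ gives their deterministic Theorem 2, with $3$ in place of $4$. The smaller constants come from treating the two blocks together, and we claim no novelty for them.

The proof, in Appendix A.2, inserts the average from Proposition 1 into the optimality condition (2) and sums over $t$. Like the recursive proof, it uses the descent inequality, orthogonality of the noise, and telescoping. It dispenses with the block-splitting lemma, the error recursion, its unrolling, and the estimate of the initial error. The last three savings remain when the comparison is with the recursive proof run directly in the product norm.

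**A Smaller Lower-Order Term.** For $c\le1$, the first sample has little extra weight. The floor $T^{-2/3}$ on $1-\beta$ is then unnecessary.

**Corollary 1 (Momentum without a Floor).** *Let Assumptions 1 and 2 hold, and let $c\in[0,1]$. With $1-\beta=\min\{1,\sqrt{\Delta_1L/(\hat\sigma^2T)}\}$ and $\eta=\sqrt{\Delta_1(1-\beta)/(LT)}$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|_*
\le 3\sqrt{\frac{\Delta_1L}{T}}+5\Big(\frac{\Delta_1L\hat\sigma^2}{T}\Big)^{1/4}+\frac{6\hat\sigma}{\sqrt T}.
$$

The proof is in Appendix A.3.

## 5 Conclusion

The convergence of Muown follows from two properties of its momentum weights: their mean age controls the drift, and their $\ell_2$-norm controls the noise. Normalizing the weights to sum to one removes the error recursion and the initial error from the analysis.

**Limitations and Future Work.** Like the original theorem, ours concerns sign updates on $\mathbf g$ and exact orthogonalization on $\mathbf R$. It assumes smoothness along the trajectory and bounds the gradient of $\widetilde{\mathcal L}$ rather than that of $\mathcal L$. The practical optimizer, with Adam, Nesterov momentum and Newton–Schulz iterations, is not covered. Momentum weights that depend on the observed gradients would need a different noise estimate.

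## References

- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar (2018). signSGD: Compressed optimisation for non-convex problems. ICML. arXiv:1802.04434.
- Y. Cao, X. Li, Z. Song (2024). Grams: Gradient descent with adaptive momentum scaling. arXiv:2412.17107.
- A. Cutkosky, H. Mehta (2020). Momentum improves normalized SGD. ICML. arXiv:2002.03305.
- E. Gronich, G. Vardi (2026). The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340.
- F. Hübler, T. Pethick, S. Sra (2026a). Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560.
- F. Hübler, K. Lion, A. Orvieto, N. He (2026b). Muown implicitly performs angular step-size decay. arXiv:2606.23637.
- K. Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- D. Kingma, J. Ba (2015). Adam: A method for stochastic optimization. ICLR.
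- D. Kovalev (2025). Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.
- T. Large, Y. Liu, M. Huh, H. Bahng, P. Isola, J. Bernstein (2024). Scalable optimization in the modular norm. NeurIPS.
- K. Lion, F. Hübler, B. Li, A. Orvieto, N. He (2026). Muown: Row-norm control for Muon optimization. arXiv:2605.10797.
- T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls, V. Cevher (2025). Training deep learning models with norm-constrained LMOs. arXiv:2502.07529.
- W. Shen, R. Huang, M. Huang, C. Shen, J. Zhang (2025). On the convergence analysis of Muon. arXiv:2505.23737.

## Appendix A: Proofs

### A.1 Proposition 1

By (1), $B_t=\sum_{k<t}\beta^kG_{t-k}+c\beta^tG_1$. The coefficients sum to $S=(1-\beta^t)/\alpha+c\beta^t\le1/\alpha$. Hence the weight $p_k$ of $G_{t-k}$ in $B_t/S$ is at least the geometric probability $q_k=\alpha\beta^k$.

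The excesses $p_k-q_k\ge0$ sit at ages $k<t$ and sum to $\sum_{k\ge t}q_k=\beta^t$. Therefore

$$
\sum_{k<t}kp_k\le\sum_{k<t}kq_k+t\sum_{k\ge t}q_k\le\sum_{k\ge0}kq_k=\frac\beta\alpha,
\qquad
\|p\|_2\le\|q\|_2+\beta^t .
$$

Finally, $\|q\|_2^2\le\max_kq_k=\alpha$. $\square$

### A.2 Stochastic Convergence (Theorem 1)

Fix $t$, take $S$ and $p$ from Proposition 1, and choose $v$ with $\|v\|\le1$ and $\langle\nabla_t,v\rangle=\|\nabla_t\|_*$. Then

$$
\begin{aligned}
\|\nabla_t\|_*-\frac{\widetilde{\mathcal L}(x_t)-\widetilde{\mathcal L}(x_{t+1})}{\eta}-\frac{L\eta}2
&\le\langle\nabla_t,\;v-u_t\rangle\\
&\le\sum_{k<t}p_k\langle\nabla_t-G_{t-k},\;v-u_t\rangle\\
&\le 2L\eta\sum_{k<t}kp_k+2\Big\|\sum_{k<t}p_k\epsilon_{t-k}\Big\|_* .
\end{aligned}\tag{3}
$$

The first line is the descent inequality of Assumption 1. The second holds because $\langle B_t/S,v-u_t\rangle\le0$ by (2). The third uses $\|v-u_t\|\le2$ and $\|\nabla_t-\nabla_{t-k}\|_*\le kL\eta$.

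The weights are deterministic, and the noise terms are martingale differences, hence orthogonal in $L^2$. So

$$
\mathbb E\Big\|\sum_{k<t}p_k\epsilon^{\mathbf R}_{t-k}\Big\|_{S_1}
\le\zeta_{\mathbf R}\Big(\sum_{k<t}p_k^2\,\mathbb E\|\epsilon^{\mathbf R}_{t-k}\|_{\mathrm F}^2\Big)^{1/2}
\le\zeta_{\mathbf R}\sigma_{\mathbf R}\|p\|_2,
$$

and likewise for $\mathbf g$. The last term of (3) thus has expectation at most $2\hat\sigma\|p\|_2$.

Average (3) over $t$, telescope, take expectations and apply Proposition 1. Since $\frac12+\frac{2\beta}\alpha\le\frac2\alpha$ and $\sum_t\beta^t\le\frac1\alpha$,

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|_*\le\frac{\Delta_1}{\eta T}+\frac{2L\eta}{\alpha}+2\hat\sigma\sqrt\alpha+\frac{2\hat\sigma}{\alpha T}. \tag{4}
$$

It remains to insert the parameters. Put $a=\sqrt{\Delta_1L/T}$. The first two terms of (4) sum to $3a/\sqrt\alpha$, and $\alpha=\min\{1,\max\{T^{-2/3},a/\hat\sigma\}\}$ satisfies

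$$
\frac a{\sqrt\alpha}\le a+\sqrt{a\hat\sigma},\qquad
\hat\sigma\sqrt\alpha\le\sqrt{a\hat\sigma}+\frac{\hat\sigma}{T^{1/3}},\qquad
\frac1{\alpha T}\le\frac1{T^{1/3}} .
$$

The right side of (4) is therefore at most $3a+5\sqrt{a\hat\sigma}+4\hat\sigma T^{-1/3}$. $\square$

### A.3 Momentum without a Floor (Corollary 1)

Let $S'=\sum_{k<t}\beta^k$, so that $t\beta^t\le S'\le S$. For $c\le1$, every coefficient of $B_t$ is at most $1+\beta^t=\alpha S'+2\beta^t$. Hence

$$
\|p\|_2^2\le\max_kp_k\le\alpha+\frac2t .
$$

Use $\|p\|_2\le\sqrt\alpha+\sqrt{2/t}$ in Appendix A.2. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, the last term of (4) is replaced by $4\sqrt2\,\hat\sigma/\sqrt T\le6\hat\sigma/\sqrt T$. For $\alpha=\min\{1,a/\hat\sigma\}$, the other terms sum to $3a/\sqrt\alpha+2\hat\sigma\sqrt\alpha\le3a+5\sqrt{a\hat\sigma}$. $\square$
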